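# Typing and Proving in Dependently-Typed Higher-Order Logic with Extensional Choice: A Polynomial Equivalence with HOL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranalter, Brown and Kaliszyk added a strong and a weak choice operator to dependently-typed higher-order logic (DHOL) and translated typing and provability into HOL in one direction. We give a different compositional translation under which every judgment of either variant, typing included, is derivable exactly when its translation is provable in HOL with choice. The input only has to pass a decidable simple-type check. Derivations can be converted in polynomial time in both directions. The results concern a presentation of DHOL in which choice is extensional and structural rules such as substitution are primitive. As an application, the two variants prove the same formulas among those that are well-typed under the strong rule.

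## 1 Introduction

DHOL, due to Rothgang, Rabe and Benzmüller [1], lets the base types of classical higher-order logic take term arguments. Provably equal arguments give equal types, so type checking involves theorem proving. Automation rests on an erasure to HOL, which has been built into a tableau prover [2] and extended to subtypes [3] and polymorphism [4]. The soundness statements for erasure in [1, 2] assume a well-typed conjecture. A separate algorithm, which itself calls a prover, has to establish that assumption.

Ranalter, Brown and Kaliszyk [5] added Hilbert's $\varepsilon$ in a strong variant, whose typing rule asks for a witness, and a weak variant, which asks only for an inhabitant. The strong variant was later adopted for TPTP [6]. The main theorem of [5] states that erasure sends derivable typing and provability judgments to HOL theorems. The converse for provability is conjectured there.

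*Contributions:* For a new translation, we turn both implications of that theorem into equivalences and make them polynomially effective (Theorem 1).

- All judgments are reflected, with no assumption that the theory, context or conjecture is well-typed in DHOL.
- HOL proofs are converted in polynomial time into full DHOL derivations, including their typing derivations, and conversely. We know of no earlier polynomial bound for such reconstruction.
- Given a strong typing derivation of a formula, any weak proof of it is converted into a strong proof in polynomial time (Theorem 2).

These statements refer to the calculus of Section 2, which has extensional choice and primitive structural rules. That section also shows why the erasure cannot be kept.

Several ingredients are known. Dependent types were represented by HOL predicates in [7]. Interpreting raw syntax partially goes back to Streicher [8], and using one binder for $\lambda$ and $\Pi$ to Automath [9]. Well-definedness conditions appear in PVS [10] and, in compact form for first-order logic, in [11]. Polynomial simulation and abbreviation by fresh names follow Cook and Reckhow [12].

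Section 3 defines the translation and proves Theorem 1. Section 4 compares the two choice operators.

## 2 Preliminaries

### 2.1 DHOL

The syntax is that of [5]:

$$A,B ::= o \mid a\,t_1\dots t_n \mid \Pi x{:}A.B$$
$$t,u,\varphi ::= x \mid \lambda x{:}A.t \mid t\,u \mid \bot \mid t\Rightarrow u \mid t=_Au \mid \forall x{:}A.t \mid \varepsilon x{:}A.t$$

The other connectives are the usual abbreviations, with $\varphi\wedge\psi$ standing for $\neg(\varphi\Rightarrow\neg\psi)$. A context lists variables $x:A$ and assumptions $\varphi$. A *telescope* $\Delta=x_1{:}A_1,\dots,x_n{:}A_n$ lists only variables. We write $X[\vec s]$ for $X[\vec x/\vec s]$, and $\vec s:\Delta$ if $s_j:A_j[\vec s]$ for all $j$. A theory lists constants, axioms and base types $a:\Pi\Delta_a.\mathsf{tp}$. Declared names are distinct.

A sequent is $\Gamma\vdash_T J$, where $J$ is one of $\mathsf{ok}$ (the context is well-formed), $A\ \mathsf{tp}$, $A\equiv B$, $t:A$ and $\varphi$. For a declaration $D$, the sequent $\mathrm{wf}(D)$ is $\vdash A\ \mathsf{tp}$ if $D$ is $x:A$, is $\vdash\varphi:o$ if $D$ is $\varphi$, and is $\Delta_a\vdash\mathsf{ok}$ if $D$ declares $a$.

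In the rules, the theory and a well-formed initial context are left implicit.

1. *Declarations.* The empty theory is well-formed, and so is the empty context over a well-formed theory. A theory or context may be extended by $D$ when $\mathrm{wf}(D)$ holds in it. Entries may be looked up.
2. *Structure.* A well-formed entry may be inserted into the context or appended to the theory (weakening). From $u:A$ and $x{:}A,\Gamma'\vdash J$ infer $\Gamma'[x/u]\vdash J[x/u]$ (substitution). From $\varphi$ and $\varphi,\Gamma'\vdash J$ infer $\Gamma'\vdash J$ (cut).
3. *Presuppositions.* From a sequent infer that any prefix or entry of its context is well-formed. From $t:A$ or $A\equiv B$ infer $A\ \mathsf{tp}$. From $\varphi$ infer $\varphi:o$. From $s=_At$ infer $s:A$ and $t:A$.
4. *Types.* We have $o\ \mathsf{tp}$; $a\,\vec t\ \mathsf{tp}$ if $\vec t:\Delta_a$; and $\Pi x{:}A.B\ \mathsf{tp}$ if $x{:}A\vdash B\ \mathsf{tp}$. The relation $\equiv$ is symmetric and transitive. From $A\equiv A'$ and $x{:}A\vdash B\equiv B'$ infer $\Pi x{:}A.B\equiv\Pi x{:}A'.B'$.
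5. *Typing.* From $t:A$ and $A\equiv B$ infer $t:B$. From $x{:}A\vdash t:B$ infer $\lambda x{:}A.t:\Pi x{:}A.B$. From $t:\Pi x{:}A.B$ and $u:A$ infer $t\,u:B[x/u]$. The following have type $o$: $\bot$; $\varphi\Rightarrow\psi$ if $\varphi\vdash\psi:o$; $s=_At$ if $s,t:A$; and $\forall x{:}A.\varphi$ if $x{:}A\vdash\varphi:o$.
6. *Replacement.* Suppose $s_j=_{A_j[\vec s]}t_j$ for all entries of $\Delta$. From $\Delta\vdash B\ \mathsf{tp}$ infer $B[\vec s]\equiv B[\vec t]$. From $\Delta\vdash u:B$ infer $u[\vec s]=_{B[\vec s]}u[\vec t]$. Empty $\Delta$ gives reflexivity.
7. *Equality.* From $x{:}A\vdash t:B$ and $u:A$ infer $(\lambda x{:}A.t)\,u=t[x/u]$. From $f,g:\Pi x{:}A.B$ and $x{:}A\vdash fx=_Bgx$ infer $f=g$. From $\varphi\vdash\psi$ and $\psi\vdash\varphi$ infer $\varphi=_o\psi$. From $\varphi=_o\psi$ and $\varphi$ infer $\psi$.
8. *Logic.* We have introduction and elimination for $\Rightarrow$ and $\forall$. From $\varphi:o$ and $\neg\varphi\vdash\bot$ infer $\varphi$.

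Conjunction is dependent: its second argument is typed under the first. By replacement, the conjunction $\vec s=\vec t$ of the component equations is therefore well-formed for all $\vec s,\vec t:\Delta$.

Let $W_1$ be $\exists x{:}A.\varphi$ and $W_2$ be $\exists x{:}A.\top$. The strong calculus $\mathrm{DHOL}_{\varepsilon1}$ and the weak calculus $\mathrm{DHOL}_{\varepsilon2}$ add

$$\frac{x{:}A\vdash\varphi:o\qquad W_i}{(\varepsilon x{:}A.\varphi):A}\qquad
\frac{x{:}A\vdash\varphi:o\qquad \exists x{:}A.\varphi}{\varphi[x/\varepsilon x{:}A.\varphi]}\qquad
\frac{(\varepsilon x{:}A.\varphi):A\quad A\equiv A'\quad x{:}A\vdash\varphi=_o\varphi'}{(\varepsilon x{:}A.\varphi)=_A(\varepsilon x{:}A'.\varphi')}$$

The calculus $\mathrm{HOL}_\varepsilon$ has the same rules, but only nullary base types and no premise $W_i$.

This presentation makes three choices. The first two $\varepsilon$-rules come from [5], while the third, extensionality, is not listed there. The rules in groups 2, 3 and 6 are primitive, which matters for proof size. Inhabitation of a DHOL base type, where wanted, is stated as an axiom.

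A *derivation* is a sequence of lines, each inferred from earlier ones. Its size is its number of symbols.

The *skeleton* of a type is the simple type obtained by dropping term arguments and reading $\Pi$ as $\to$. A sequent with its theory is *shaped* if it is simply typed at the level of skeletons, including the arguments of base types and the two sides of $:$ and $\equiv$. This is a form of the shallow type check of [6] and takes polynomial time. Every shaped term has a unique skeleton. By induction on derivations, every derivable sequent is shaped.

### 2.2 Erasure

The erasures of [5] send a type $A$ to its skeleton together with a relation $A^*$, and send $t:A$ to $A^*\,\bar t\,\bar t$. The relation $o^*$ is equality, $a^*\vec x$ is assumed to be contained in equality, and functions are related if they send related arguments to related results. There are three obstacles to using these erasures.

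1. *Typing is not reflected* (compare [1, Example 8]). The term $\varepsilon x{:}o.\bot$ is not strongly well-typed, but its erasure is equal to itself.

2. *Provability is not reflected when choice is extensional.* Declare $a:\Pi p{:}o.\mathsf{tp}$ with the axiom $\forall p{:}o.\forall x{:}a\,p.\bot$, and put
$$s_p=(\varepsilon F{:}(a\,p\to o)\to o.\top)\,(\lambda x{:}a\,p.\bot).$$
Both $a^*\bot$ and $a^*\top$ are empty, so both erasures prove $s_\bot=s_\top$. DHOL does not prove it.

3. *Completeness fails for function arguments*, for the erasure as printed in [5]. Take $b:\mathsf{tp}$, $a:\Pi h{:}b\to o.\mathsf{tp}$, constants $f,g:b\to o$, the axiom $f=g$, and $c:a\,f$. Then $c:a\,g$. Interpret $b$ as $\{0,1\}$, $b^*$ as $\{(0,0)\}$, $f$ as $\emptyset$ and $g$ as $\{1\}$. Let $a$ be a singleton, with $a^*h\,u\,v$ true exactly when $h=f$. The erased theory holds, but $a^*g\,c\,c$ does not.

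The two underivability claims are checked at the end of Section 3.1. Our proofs use no earlier theorem about erasure.

## 3 Choice

We translate types as well as terms into HOL terms. A type becomes a *code*. A function becomes a table that also records the code of its domain, so that a wrong argument can be detected.

Each skeleton $\sigma$ has a HOL type $|\sigma|$:

$$|o|=o\to o,\qquad |a|\text{ is a new base type},\qquad |\sigma\to\tau|=o\to|\sigma|\to|\tau|\to o.$$

On $|\sigma|$ there are an error element $\mathsf{err}$, a predicate $\mathsf{Ty}$ ("is a code") and a binary relation $\in$. Skeleton subscripts are usually omitted. We abbreviate

$$u{\downarrow}\ :=\ \exists c.\,u\in c,\qquad \psi\triangleright v\ :=\ \varepsilon w.\,(\psi\wedge w=v)\vee(\neg\psi\wedge w=\mathsf{err}),$$

and call $\psi$ the *guard*. The *prelude* consists of the following constants, definitions and axioms.

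**At $o$,** put $\lceil p\rceil=\lambda q.\,q=p$, $\ \mathbf t=\lceil\top\rceil$, $\ \mathbf o=\lambda q.\top$ and $\mathsf{err}=\lambda q.\bot$. Let $\mathsf{Ty}\,c$ mean $c=\mathbf o$, and let $u\in c$ mean $c=\mathbf o\wedge\exists p.\,u=\lceil p\rceil$.

**At a base type,** $\mathsf{err}$, $\mathsf{Ty}$ and $\in$ are uninterpreted constants with the axiom

$$u\in c\Rightarrow\mathsf{Ty}\,c\wedge u\neq\mathsf{err}.\tag{L0}$$

**At $\sigma\to\tau$,** put $\mathsf{err}=\lambda q\,u\,v.\bot$ and

$$\begin{aligned}
\mathsf{tab}\,c\,g&:=\lambda q\,u\,v.\ (q\wedge u=c)\vee(\neg q\wedge u\in c\wedge v=g\,u),\\
\mathsf{Ty}\,d&:=\exists c\,g.\ d=\mathsf{tab}\,c\,g\wedge\mathsf{Ty}\,c\wedge\forall u\in c.\,\mathsf{Ty}(g\,u),\\
f\in d&:=\exists c\,g\,h.\ d=\mathsf{tab}\,c\,g\wedge f=\mathsf{tab}\,c\,h\wedge\mathsf{Ty}\,c\wedge\forall u\in c.\,h\,u\in g\,u,\\
\mathsf{app}\,f\,u&:=(f{\downarrow}\wedge\exists v.\,f\,\bot\,u\,v)\triangleright\varepsilon v.\,f\,\bot\,u\,v.
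\end{aligned}$$

**For choice,** let $V_1(c,P)$ be $\exists u\in c.\,P\,u$ and $V_2(c,P)$ be $\exists u.\,u\in c$. In variant $i$, every skeleton has a constant $\mathsf{ch}$ with the axiom

$$V_i(c,P)\Rightarrow\mathsf{ch}\,c\,P\in c\wedge\big(V_1(c,P)\Rightarrow P(\mathsf{ch}\,c\,P)\big).\tag{Ch}$$

**The logical operations** are as follows, with $P_{c,h}=\lambda u.\,u\in c\wedge h\,u=\mathbf t$:

$$\begin{aligned}
\mathsf{imp}\,u\,v&:=\big(u{\downarrow}\wedge(u=\mathbf t\Rightarrow v{\downarrow})\big)\triangleright\lceil u=\mathbf t\Rightarrow v=\mathbf t\rceil,\\
\mathsf{eq}\,c\,u\,v&:=(u\in c\wedge v\in c)\triangleright\lceil u=v\rceil,\\
\mathsf{all}\,c\,h&:=\big(\mathsf{Ty}\,c\wedge\forall u\in c.\,(h\,u){\downarrow}\big)\triangleright\lceil\forall u\in c.\,h\,u=\mathbf t\rceil,\\
\mathsf{eps}\,c\,h&:=\big(V_i(c,P_{c,h})\wedge\forall u\in c.\,(h\,u){\downarrow}\big)\triangleright\mathsf{ch}\,c\,P_{c,h}.
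\end{aligned}$$

A variable or constant $x$ of skeleton $\sigma$ has a counterpart $\hat x:|\sigma|$. A base type with argument skeletons $\sigma_1,\dots,\sigma_n$ has a constant $\hat a:|\sigma_1|\to\dots\to|\sigma_n|\to|a|$. Shaped expressions are translated by

$$\begin{aligned}
⟦o⟧&=\mathbf o,&⟦a\,t_1\dots t_n⟧&=\hat a\,⟦t_1⟧\dots⟦t_n⟧,\\
⟦x⟧&=\hat x,&⟦\Pi x{:}A.B⟧&=\mathsf{tab}\,⟦A⟧\,(\lambda\hat x.⟦B⟧),\\
⟦\bot⟧&=\lceil\bot\rceil,&⟦\lambda x{:}A.t⟧&=\mathsf{tab}\,⟦A⟧\,(\lambda\hat x.⟦t⟧),\\
⟦t\,u⟧&=\mathsf{app}\,⟦t⟧\,⟦u⟧,&⟦\forall x{:}A.t⟧&=\mathsf{all}\,⟦A⟧\,(\lambda\hat x.⟦t⟧),\\
⟦t\Rightarrow u⟧&=\mathsf{imp}\,⟦t⟧\,⟦u⟧,&⟦\varepsilon x{:}A.t⟧&=\mathsf{eps}\,⟦A⟧\,(\lambda\hat x.⟦t⟧),\\
⟦t=_Au⟧&=\mathsf{eq}\,⟦A⟧\,⟦t⟧\,⟦u⟧.
\end{aligned}$$

The translation commutes with substitution and copies no subexpression. By comparison, the weak erasure of [5] triples the body of every choice term.

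A sequent becomes one formula, by recursion on its context:

$$\begin{aligned}
⟦\vdash\mathsf{ok}⟧&=\top,&⟦\vdash A\equiv B⟧&=\mathsf{Ty}⟦A⟧\wedge⟦A⟧=⟦B⟧,\\
⟦\vdash A\ \mathsf{tp}⟧&=\mathsf{Ty}⟦A⟧,&⟦x{:}A,\Gamma\vdash J⟧&=\mathsf{Ty}⟦A⟧\wedge\forall\hat x\in⟦A⟧.\,⟦\Gamma\vdash J⟧,\\
⟦\vdash t:A⟧&=⟦t⟧\in⟦A⟧,&⟦\varphi,\Gamma\vdash J⟧&=⟦\varphi⟧\in\mathbf o\wedge(⟦\varphi⟧=\mathbf t\Rightarrow⟦\Gamma\vdash J⟧),\\
⟦\vdash\varphi⟧&=(⟦\varphi⟧=\mathbf t).
\end{aligned}$$

The HOL theory $⟦T⟧$ contains the hatted constants. It contains the prelude for $o$, for the declared base types, and for all skeletons of expressions in $T$ and the sequent at hand, closed under subskeletons. It also has one axiom per declaration:

- $\hat x\in⟦A⟧$ for $x:A$;
- $⟦\varphi⟧=\mathbf t$ for $\varphi$;
- $\forall\hat x_1\in⟦A_1⟧\dots\forall\hat x_n\in⟦A_n⟧.\ \mathsf{Ty}(\hat a\,\hat x_1\dots\hat x_n)$ for $a:\Pi\vec x{:}\vec A.\mathsf{tp}$.

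The *obligations* of $\Gamma\vdash_TJ$ are $⟦\Gamma\vdash J⟧$ over $⟦T⟧$, and $⟦\mathrm{wf}(D)⟧$ over $⟦S⟧$ for each prefix $S,D$ of $T$. Every skeleton has size linear in the input, so the obligations are computable in polynomial time.

**Theorem 1.** *Let $i\in\{1,2\}$ and let $\Gamma\vdash_TJ$ be shaped. For the calculi of Section 2.1:*

*(a) From a $\mathrm{DHOL}_{\varepsilon i}$ derivation of the sequent, one can compute $\mathrm{HOL}_\varepsilon$ derivations of its obligations in polynomial time.*

*(b) From the sequent and $\mathrm{HOL}_\varepsilon$ derivations of its obligations, one can compute a $\mathrm{DHOL}_{\varepsilon i}$ derivation of it in polynomial time.*

*In particular, over a well-formed $T$, the sequent is derivable if and only if $⟦T⟧$ proves the single formula $⟦\Gamma\vdash J⟧$.*

Both proofs are inductions whose cases are fixed derivation schemes, apart from loops over a context or telescope. An instance of a scheme can be written out in time polynomial in its expressions and context. This includes its typing premises, which follow the syntax of the scheme and reuse earlier lines for its DHOL parameters; HOL parameters are typed along their syntax. Earlier results are reused by weakening and substitution, without copying their derivations. For the time bounds it thus suffices to bound the number of instances and the size of their expressions and contexts.

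### 3.1 Completeness

**Lemma 1.** *The prelude proves (L0) at every skeleton, and also:*

- (L1) $\mathsf{tab}\,c\,g=\mathsf{tab}\,c'g'\iff c=c'\wedge\forall u\in c.\,g\,u=g'u$.
- (L2) $\mathsf{Ty}(\mathsf{tab}\,c\,g)\iff\mathsf{Ty}\,c\wedge\forall u\in c.\,\mathsf{Ty}(g\,u)$.
- (L3) $f\in\mathsf{tab}\,c\,g\iff\mathsf{Ty}\,c\wedge\exists h.\,f=\mathsf{tab}\,c\,h\wedge\forall u\in c.\,h\,u\in g\,u$.
- (L4) *If $(\mathsf{tab}\,c\,h){\downarrow}$ and $u\in c$, then $\mathsf{app}(\mathsf{tab}\,c\,h)\,u=h\,u$. If $(\mathsf{app}\,f\,u){\downarrow}$, then $f\in\mathsf{tab}\,c\,g$ and $u\in c$ for some $c,g$.*
- (L5) *If $(\psi\triangleright v){\downarrow}$, then $\psi$.*

*Proof.* The formula $\mathsf{tab}\,c\,g\,\top\,u\,v$ says $u=c$, and $\mathsf{tab}\,c\,g\,\bot\,u\,v$ says $u\in c\wedge v=g\,u$. This gives (L1) and shows that no table is $\mathsf{err}$. Now (L2) and (L3) follow from the definitions. (L0) holds at $o$ because $\lceil p\rceil\,p$ is true, is an axiom at base types, and passes from $\tau$ to $\sigma\to\tau$. It implies (L5). Finally, (L4) follows from (L5) and the description of $\mathsf{tab}\,c\,h\,\bot$. ∎

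*Proof of Theorem 1(a).* Delete the lines on which the conclusion does not depend. The remaining sequents are over prefixes of $T$. They include $\mathrm{wf}(D)$ over $S$ for each prefix $S,D$, because nothing else establishes that $S,D$ is well-formed. So it suffices to derive the translation of each sequent from those of its premises.

The formula $⟦\Gamma\vdash J⟧$ is equivalent to $⟦\Gamma\vdash\mathsf{ok}⟧$ together with the statement that $⟦\vdash J⟧$ follows from the hypotheses $\hat x\in⟦A⟧$ and $⟦\varphi⟧=\mathbf t$ of $\Gamma$. We argue under these hypotheses.

- Groups 1 and 2 follow from the axioms of $⟦T⟧$, quantifier reasoning and commutation with substitution. Group 3 follows from the translation of contexts, (L0) and (L5).
- In group 4, formation of $a\,\vec t$ is the axiom for $a$. Formation and congruence of $\Pi$ follow from (L2) and (L1). The other rules are immediate.
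- In group 5, conversion replaces equal codes. Abstraction is (L3), and application follows from (L3) and (L4). For $\Rightarrow$, $=$ and $\forall$, the premises establish the guard, so the value has the form $\lceil p\rceil\in\mathbf o$.
- In group 6, the premises give $⟦s_j⟧=⟦t_j⟧\in⟦A_j[\vec s]⟧$. Instantiate the remaining premise at the $⟦s_j⟧$ and replace equals.
- In group 7, $\beta$ follows from (L3) and (L4). For function extensionality, (L3) writes both functions as tables over $⟦A⟧$. Their entries agree by (L4), so (L1) applies. The Boolean rules hold because $\mathbf o$ has exactly the two elements $\mathbf t$ and $\lceil\bot\rceil$.
- In group 8, the premises of an introduction rule establish the guard. In an elimination rule, the guard holds by (L5). Under its guard each connective has its HOL meaning, so these rules and proof by contradiction become the corresponding HOL inferences.

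For choice put $c=⟦A⟧$ and $h=\lambda\hat x.⟦\varphi⟧$. The premise $x{:}A\vdash\varphi:o$ gives $\mathsf{Ty}\,c$ and $(h\,u){\downarrow}$ for $u\in c$. Unfolding $\exists$ then shows that $⟦W_j⟧=\mathbf t$ is equivalent to $V_j(c,P_{c,h})$ for $j=1,2$. Since $V_1$ implies $V_2$, (Ch) yields the first two rules. In the third rule, the guard holds by (L5), the two codes are equal, and the two bodies agree on $c$. Hence the guards and the predicates $P_{c,h}$ agree, and so do the values.

The derivation may involve skeletons that are absent from an obligation. We keep their prelude in the HOL context and remove it at the end, last entry first, by substitution and cut. A defined symbol is instantiated by its definition. The symbol $\mathsf{ch}$ is instantiated by $\lambda c\,P.\,\varepsilon v.\,v\in c\wedge(V_1(c,P)\Rightarrow P\,v)$, which satisfies (Ch). The obligation does not mention these symbols and is unchanged.

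For each obligation we use boundedly many schemes per line and per skeleton, on expressions of polynomial size. ∎

We can now finish the examples of Section 2.2. In the first, the strong translation of $\varepsilon x{:}o.\bot$ equals $\mathsf{err}$ in every model of the prelude, and the prelude has a finite-type standard model. In the second, take a standard model in which $\hat a\lceil\bot\rceil$ and $\hat a\lceil\top\rceil$ are distinct codes without elements. By (L1), the types $(a\,p\to o)\to o$ have distinct codes, each with two elements. Let $\mathsf{ch}$ select the constantly true table in one and the constantly false table in the other. In both cases Theorem 1(a) gives underivability.

### 3.2 Soundness

We interpret the translated theory inside DHOL and replay the HOL proofs there. We then recover the original judgment by induction on its raw syntax. Everything in this subsection works in either variant.

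#### 3.2.1 Auxiliary variables

Choice lets us eliminate an existential statement into any judgment, including a typing judgment.

**Lemma 2.** *Let $\varphi$ be well-formed over $\Delta=y_1{:}D_1,\dots,y_m{:}D_m$ in the relevant context.*

*(a) If $\Gamma\vdash\exists\vec y.\varphi$ and $\Gamma,\Delta,\varphi,\Gamma'\vdash J$, with $\vec y$ not free in $\Gamma'$ or $J$, then $\Gamma,\Gamma'\vdash J$.*

*(b) If $\Gamma,\vec x{:}\vec A\vdash\exists\vec y.\varphi$, then $\Gamma\vdash\exists\vec w.\forall\vec x.\,\varphi[\vec w\,\vec x]$. Here $\vec w\,\vec x$ is the tuple of the $w_k\,\vec x$, and $w_k:\Pi\vec x{:}\vec A.\,D_k[\vec w\,\vec x]$.*

*Proof.* Put $\varphi_k=\exists y_{k+1}\dots y_m.\varphi$.

(a) Given $\Gamma,y_1,\dots,y_k,\varphi_k,\Gamma'\vdash J$, insert $\varphi_{k-1}$ before $y_k$. At that point $\varepsilon y_k.\varphi_k$ is well-typed and satisfies $\varphi_k$. Substitute it for $y_k$ and cut. This gives the same sequent with $k-1$ in place of $k$. Finally cut $\varphi_0$.

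(b) Suppose the context contains $w_1,\dots,w_{k-1}$ and the corresponding instance of $\forall\vec x.\varphi_{k-1}$. Then $\lambda\vec x.\,\varepsilon y_k.\,\varphi_k[w_1\vec x,\dots,w_{k-1}\vec x]$ witnesses the existence of a suitable $w_k$. Add $w_k$ and its property to the context. After $m$ steps, derive the conclusion and remove the additions by (a). ∎

To *introduce* $\vec y$ with $\varphi$ means to prove $\exists\vec y.\varphi$ and extend the context accordingly. To *name* a term $t$ means to introduce $d$ with $d=t$. Such additions are *discharged* by Lemma 2(a), last one first. Discharging does not enlarge the conclusion.

#### 3.2.2 HOL inside DHOL

Over a well-formed theory, read the HOL base type $|a|$ as the closed DHOL type

$$\Pi\vec x{:}\Delta_a.\,(a\,\vec x\to o)\to o.$$

Each HOL type $\alpha$ then ends in $o$, so it is inhabited by a constantly false function. Consequently

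$$E_\alpha=\lambda p{:}\alpha\to o.\ \varepsilon x{:}\alpha.\,\big((\exists y.\,p\,y)\Rightarrow p\,x\big)$$

is well-typed even under the strong rule. Write $\mathsf{some}\ x.\varphi$ for $E_\alpha(\lambda x.\varphi)$, and read the HOL term $\varepsilon x.\varphi$ in this way.

The three HOL choice rules become derivable, using $\beta$, the second DHOL choice rule and function extensionality. Every other HOL rule is a DHOL rule. Thus a HOL derivation can be *replayed* line by line in any DHOL context that declares its constants and proves its axioms. Note that $⟦X⟧$ is well-typed there even when $X$ is not.

#### 3.2.3 Generic types

Ordinary type inference is too expensive for our purpose. With $c:\Pi x{:}b.\,a\,x$ and $g:b\to b\to b$, put $t_0=c\,x$ and $t_{k+1}=(\lambda x{:}b.\,t_k)(g\,x\,x)$. The inferred type of $t_k$ contains $2^k$ occurrences of $x$.

We use instead one generic type $G_\sigma$ per skeleton, over a telescope $\Delta_\sigma$ of *indices*.

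- For $o$, the telescope is empty and $G_o=o$.
- For $a$, it is the declared telescope $\Delta_a$, and $G_a=a\,\vec x$.
- Let $\Delta_\sigma$ have variables $\vec y$, and let $\Delta_\tau=z_1{:}D_1,\dots,z_m{:}D_m$. Then $\Delta_{\sigma\to\tau}$ is $\Delta_\sigma$ followed by variables $w_k:\Pi x{:}G_\sigma[\vec y].\,D_k[\vec w\,x]$, and
$$G_{\sigma\to\tau}[\vec y,\vec w]=\Pi x{:}G_\sigma[\vec y].\,G_\tau[\vec w\,x].$$

These objects have polynomial size. Indeed, let $s$ be the size of $\sigma$ and $N$ that of the theory. There are at most $sN$ indices. Each occurs once in $G_\sigma$, applied to at most $s$ variables. The type of an index consists of at most $s$ binders over such generic types, followed by a declared type whose free variables are applied to at most $s$ variables.

**Lemma 3.** *Over a well-formed theory, one can name the prelude symbols for each skeleton $\sigma$, together with*

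$$\kappa:\Pi\Delta_\sigma.\,|\sigma|,\qquad e:\Pi\Delta_\sigma.\,G_\sigma\to|\sigma|,$$

*so that the prelude axioms and the following are derivable:*

- (E1) $\mathsf{Ty}\,c\iff\exists\vec y.\,c=\kappa\,\vec y$.
- (E2) $\kappa\,\vec y=\kappa\,\vec y'\Rightarrow\vec y=\vec y'$.
- (E3) $u\in\kappa\,\vec y\iff\exists z{:}G_\sigma[\vec y].\,u=e\,\vec y\,z$.
- (E4) $e\,\vec y\,z=e\,\vec y\,z'\Rightarrow z=z'$.
- (E5) $u\in c\wedge u\in c'\Rightarrow c=c'$.
- (E6) $W\Rightarrow\mathsf{ch}\,(\kappa\,\vec y)\,P=e\,\vec y\,\big(\varepsilon z{:}G_\sigma[\vec y].\,P(e\,\vec y\,z)\big)$, *where $W$ is the premise $W_i$ for the displayed choice term.*

*Proof.* We use induction on $\sigma$. Defined prelude symbols name their definitions. We first establish (E1)–(E5).

At $o$, take $\kappa=\mathbf o$ and $e\,z=\lceil z\rceil$.

At $a$, take

$$\mathsf{err}=\lambda\vec x'Q.\,\bot,\qquad\kappa\,\vec x=\lambda\vec x'Q.\ \vec x'=\vec x,\qquad e\,\vec x\,z=\lambda\vec x'Q.\ \vec x'=\vec x\wedge Q\,z.$$

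The last term is well-typed because conjunction is dependent. Define $\mathsf{Ty}$ by (E1), and define $u\in c$ as $\exists\vec x\,z.\ c=\kappa\,\vec x\wedge u=e\,\vec x\,z$. Evaluation at $\vec x$ and $\lambda z.\top$ proves (E2), shows $e\,\vec x\,z\ne\mathsf{err}$, and shows that $e\,\vec x\,z$ determines $\vec x$. This gives (L0), (E3) and (E5). Evaluation at $\vec x$ and $\lambda z'.\,z'=z$ gives (E4).

At $\sigma\to\tau$, put

$$\begin{aligned}
\kappa\,\vec y\,\vec w&=\mathsf{tab}\,(\kappa\,\vec y)\,\big(\lambda u.\,\mathsf{some}\ v.\,\exists x.\ u=e\,\vec y\,x\wedge v=\kappa(\vec w\,x)\big),\\
e\,\vec y\,\vec w\,F&=\mathsf{tab}\,(\kappa\,\vec y)\,\big(\lambda u.\,\mathsf{some}\ v.\,\exists x.\ u=e\,\vec y\,x\wedge v=e\,(\vec w\,x)\,(F\,x)\big),
\end{aligned}$$

where $x$ ranges over $G_\sigma[\vec y]$. By (E3) and (E4) at $\sigma$, each $u\in\kappa\,\vec y$ is $e\,\vec y\,x$ for exactly one $x$. So (L1) gives

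$$\mathsf{tab}\,c\,g=\kappa\,\vec y\,\vec w\iff c=\kappa\,\vec y\wedge\forall x.\ g(e\,\vec y\,x)=\kappa(\vec w\,x),\tag{1}$$

$$\mathsf{tab}\,c\,h=e\,\vec y\,\vec w\,F\iff c=\kappa\,\vec y\wedge\forall x.\ h(e\,\vec y\,x)=e\,(\vec w\,x)\,(F\,x).\tag{2}$$

*(E1).* The term $\kappa\,\vec y\,\vec w$ is a code by (L2). Conversely, a code has the form $\mathsf{tab}\,(\kappa\,\vec y)\,g$ with $\forall x.\exists\vec z.\ g(e\,\vec y\,x)=\kappa\,\vec z$. Lemma 2(b) supplies $\vec w$, and (1) applies.

*(E2).* If $\kappa\,\vec y\,\vec w=\kappa\,\vec y'\vec w'$, then $\vec y=\vec y'$ by (1) and (E2) at $\sigma$. Replacement in the claim, universally quantified over $\vec w'$, reduces it to the case where $\vec y'$ is $\vec y$. Then (1) and (E2) at $\tau$ give $\vec w\,x=\vec w'x$ for all $x$. Apply function extensionality to the components from left to right.

*(E3).* By (L3), $f\in\kappa\,\vec y\,\vec w$ holds exactly when $f=\mathsf{tab}\,(\kappa\,\vec y)\,h$ for some $h$ with $h(e\,\vec y\,x)\in\kappa(\vec w\,x)$ for all $x$. By (E3) at $\tau$ and Lemma 2(b), this condition on $h$ says that the right side of (2) holds for some $F$.

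*(E4).* Use (2), (E4) at $\tau$ and function extensionality.

*(E5).* Suppose $f$ belongs to $\mathsf{tab}\,c\,g$ and to $\mathsf{tab}\,c'g'$. By (L3) and (L1), $c=c'$, and $g\,u$ and $g'u$ share an element for each $u\in c$. Apply (E5) at $\tau$, then (L1).

Finally, at every skeleton put

$$\mathsf{ch}\,c\,P=\mathsf{some}\ v.\,\exists\vec y.\ c=\kappa\,\vec y\wedge W\wedge v=e\,\vec y\,\big(\varepsilon z{:}G_\sigma[\vec y].\,P(e\,\vec y\,z)\big).$$

The conjunct $W$ makes the choice term well-typed. (E2) and replacement give (E6). If $V_i(c,P)$ holds, then $c=\kappa\,\vec y$ for some $\vec y$ by (L0) and (E1), and $W$ holds by (E3). Now (Ch) follows from (E6), (E3) and the second choice rule. ∎

#### 3.2.4 Recovering the typing

Work in a well-formed context containing the symbols of Lemma 3 for all skeletons needed. A variable or constant $x$ is *linked* if, for some indices $\vec y$, we have derived

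$$x:G[\vec y]\qquad\text{and}\qquad\hat x=e\,\vec y\,x.$$

A base type $a$ with $\Delta_a=\vec x{:}\vec A$ is *linked* if there are tuples $\iota_1,\dots,\iota_n$ of variables for which we have derived, over $\Delta_a$,

$$A_j\equiv G[\iota_j\vec x]\qquad\text{and}\qquad\forall\vec u.\ \hat a\,\vec u=\kappa\,\vec x\Rightarrow\bigwedge_j u_j=e\,(\iota_j\vec x)\,x_j.\tag{3}$$

Here $\iota_j\vec x$ applies each component of $\iota_j$ to $x_1,\dots,x_{j-1}$.

**Lemma 4.** *Let $A$ and $t$ be shaped, with all their free variables, constants and base types linked. Let $\vec r$ be well-typed indices for the skeleton in question.*

*(a) From $⟦A⟧=\kappa\,\vec r$ one can derive $A\equiv G[\vec r]$, and hence $A\ \mathsf{tp}$.*

*(b) From $⟦t⟧\in\kappa\,\vec r$ one can derive $t:G[\vec r]$ and $⟦t⟧=e\,\vec r\,t$.*

*Proof.* We use simultaneous induction on the expression, with three conventions.

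First, before applying the induction hypothesis we name the index terms, so that the indices passed down are variables. Auxiliary variables are discharged at the end of each case.

Second, in (b) it suffices to derive the conclusions for some other indices $\vec r\,'$. Then $⟦t⟧\in\kappa\,\vec r\,'$ by (E3), so $\vec r\,'=\vec r$ by (E5) and (E2), and replacement applies.

Third, for a binder with variable $x{:}A$ and body $Y$, write $h=\lambda\hat x.⟦Y⟧$. Once $A\equiv G[\vec y]$ is known, we *enter the binder* by adding $x:A$ and naming $e\,\vec y\,x$ as $\hat x$. This links $x$ and gives $⟦Y⟧=h(e\,\vec y\,x)$. We state results in terms of $h$, so that $\hat x$ can be discharged.

*The cases $o$, $\bot$ and $x$* are immediate, the last by the second convention.

*Case $a\,\vec t$.* By (3), $⟦t_j⟧=e\,(\iota_j\vec r)\,r_j$, which belongs to $\kappa(\iota_j\vec r)$. The induction hypothesis gives $t_j:G[\iota_j\vec r]$ and $⟦t_j⟧=e\,(\iota_j\vec r)\,t_j$. By (E4) and (3), $r_j=_{A_j[\vec r]}t_j$. Replacement gives $a\,\vec r\equiv a\,\vec t$.

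*Case $\Pi x{:}A.B$.* Write $\vec r=(\vec y,\vec w)$. By (1), $⟦A⟧=\kappa\,\vec y$, so $A\equiv G[\vec y]$ by induction. Enter the binder. By (1) again, $⟦B⟧=\kappa(\vec w\,x)$, so $B\equiv G[\vec w\,x]$. Apply congruence of $\Pi$.

*Case $\lambda x{:}A.t$.* Write $\vec r=(\vec y,\vec w)$. By (L3) and (L1), $⟦A⟧=\kappa\,\vec y$ and $h(e\,\vec y\,x)\in\kappa(\vec w\,x)$ for all $x$. By induction $A\equiv G[\vec y]$. After entering the binder, induction gives $t:G[\vec w\,x]$ and $h(e\,\vec y\,x)=e\,(\vec w\,x)\,t$. Abstraction and conversion give the typing. Equation (2) and $\beta$ give the value.

*Case $t\,u$.* By (L4), (L0), (E1) and (1), we can introduce $\vec y,\vec w$ with $⟦t⟧\in\kappa\,\vec y\,\vec w$ and $⟦u⟧\in\kappa\,\vec y$. By induction, $t:G[\vec y,\vec w]$ and $u:G[\vec y]$, with $⟦t⟧=e\,\vec y\,\vec w\,t$ and $⟦u⟧=e\,\vec y\,u$. Hence $t\,u:G[\vec w\,u]$. By (L4) and (2), $⟦t\,u⟧=e\,(\vec w\,u)\,(t\,u)$. Use the second convention.

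In the remaining cases the guard holds by (L5).

*Case $t\Rightarrow u$.* The guard gives $⟦t⟧\in\mathbf o$, so $t:o$ and $⟦t⟧=\lceil t\rceil$. Assume $t$. The guard now gives $⟦u⟧\in\mathbf o$, so $u:o$ and $⟦u⟧=\lceil u\rceil$ under this assumption. Thus $(t\Rightarrow u):o$, and this formula is equivalent to $⟦t⟧=\mathbf t\Rightarrow⟦u⟧=\mathbf t$. This gives the value $\lceil t\Rightarrow u\rceil$.

*Case $t=_Au$.* By the guard, (L0) and (E1), introduce $\vec y$ with $⟦A⟧=\kappa\,\vec y$. By induction, $A\equiv G[\vec y]$ and $t,u:A$, with values $e\,\vec y\,t$ and $e\,\vec y\,u$. By (E4), $⟦t⟧=⟦u⟧$ is equivalent to $t=_Au$.

*Cases $\forall x{:}A.t$ and $\varepsilon x{:}A.t$.* Both guards imply that $c=⟦A⟧$ is a code. Introduce $\vec y$ with $c=\kappa\,\vec y$, obtain $A\equiv G[\vec y]$ by induction, and enter the binder. The guard and the induction hypothesis give

$$t:o\qquad\text{and}\qquad h(e\,\vec y\,x)=\lceil t\rceil.$$

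For $\forall$, the typing follows, and (E3) makes $\forall u\in c.\,h\,u=\mathbf t$ equivalent to $\forall x{:}A.t$.

For $\varepsilon$, we have $P_{c,h}(e\,\vec y\,x)=_ot$. By (E3), the conjunct $V_i(c,P_{c,h})$ of the guard yields $W_i$. Hence $(\varepsilon x{:}A.t):A$. By (E6) and extensionality of choice,

$$⟦\varepsilon x{:}A.t⟧=\mathsf{ch}\,(\kappa\,\vec y)\,P_{c,h}=e\,\vec y\,(\varepsilon x{:}A.t).$$

Use the second convention. ∎

#### 3.2.5 Proof of Theorem 1(b)

We process $T$ from left to right. After a prefix $S$, we have derived that $S$ is well-formed. We also have a context $\Theta$ of introduced variables and their assumptions, in which the axioms of $⟦S⟧$ are derivable and all symbols of $S$ are linked. Lemma 3 extends $\Theta$ by further skeletons as needed. For the next declaration $D$, replay the proof of $⟦\mathrm{wf}(D)⟧$ in $\Theta$.

*A constant $x:A$.* By (E1), introduce $\vec y$ with $⟦A⟧=\kappa\,\vec y$. Lemma 4 gives $A\equiv G[\vec y]$. Discharging all auxiliary variables from $A\ \mathsf{tp}$ gives $\mathrm{wf}(D)$, so we may weaken to the theory $S,D$. In $\Theta$, name $e\,\vec y\,x$ as $\hat x$. This links $x$ and proves $\hat x\in⟦A⟧$.

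*An axiom $\varphi$.* Lemma 4 gives $\varphi:o$ and $⟦\varphi⟧=\lceil\varphi\rceil$. Discharging gives $\mathrm{wf}(D)$. Over $S,D$ we obtain $⟦\varphi⟧=\mathbf t$.

*A base type $a$ with $\Delta_a=\vec x{:}\vec A$.* We add tuples $\iota_j$ to $\Theta$ successively. Writing $\xi_j=e\,(\iota_j\vec x)\,x_j$, we maintain

$$⟦A_j⟧[\vec\xi]=\kappa(\iota_j\vec x)\qquad\text{and}\qquad A_j\equiv G[\iota_j\vec x]\tag{4}$$

over $x_1,\dots,x_{j-1}$, where $\xi_k$ is substituted for $\hat x_k$.

Suppose (4) holds below $j$. Then $\xi_k\in⟦A_k⟧[\vec\xi]$ for $k<j$, so $⟦\Delta_a\vdash\mathsf{ok}⟧$ shows that $⟦A_j⟧[\vec\xi]$ is a code. By (E1) and Lemma 2(b), introduce $\iota_j$ satisfying the first part of (4). Temporarily naming $\xi_k$ as $\hat x_k$ links the earlier variables, and Lemma 4 gives the second part.

After the last step, discharging $\Theta$ gives $\Delta_a\vdash\mathsf{ok}$. Weaken to $S,D$, apply Lemma 3 to $a$, and name

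$$\hat a\,\vec u=(\exists\vec x.\,\vec u=\vec\xi)\triangleright\mathsf{some}\ v.\,\exists\vec x.\ \vec u=\vec\xi\wedge v=\kappa\,\vec x.$$

If $u_j\in⟦A_j⟧[\vec u]$ for all $j$, then (4) and (E3) successively give $\vec x$ with $\vec u=\vec\xi$. So $\hat a\,\vec u$ is a code, which is the axiom for $a$. Conversely, suppose $\hat a\,\vec u=\kappa\,\vec x$. Since $\kappa\,\vec x\ne\mathsf{err}$, the guard holds. Thus $\vec u=\vec\xi[\vec x']$ for some $\vec x'$ with $\kappa\,\vec x'=\kappa\,\vec x$. Now (E2) gives (3), so $a$ is linked.

*The sequent.* Once $T$ is processed, replay the proof of $⟦\Gamma\vdash J⟧$. Treat the variables and assumptions of $\Gamma$ like constants and axioms, adding them to the context. At each entry, the first conjunct of the translation justifies the addition, and the second gives the translation of the rest. We arrive at $⟦\vdash J⟧$.

- For $\mathsf{ok}$ nothing remains.
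- For $A\ \mathsf{tp}$, $A\equiv B$ or $t:A$, introduce $\vec y$ with $⟦A⟧=\kappa\,\vec y$. Lemma 4 gives $A\equiv G[\vec y]$ and, where needed, $B\equiv G[\vec y]$ or $t:G[\vec y]$. Then $J$ follows.
- For $\varphi$, Lemma 4 gives $\lceil\varphi\rceil=⟦\varphi⟧=\mathbf t$, and hence $\varphi$.

No auxiliary variable occurs in $\Gamma$ or $J$. Discharging them all gives $\Gamma\vdash_TJ$.

*Cost.* Each HOL line is replayed once, Lemma 3 is used once per skeleton, and Lemma 4 visits each occurrence of a subexpression once. The context $\Theta$ is discharged once per declaration and once at the end. This is polynomially many instances of schemes.

Each entry added to a context is built by a fixed scheme from input expressions, their translations, generic types and variables. It has polynomial size, because definitions refer to earlier names and the indices passed down in Lemma 4 are variables. Hence contexts have polynomial size too. The witnesses used in Lemma 2 do not survive the step that uses them. So the whole construction runs in polynomial time.

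For the last sentence of Theorem 1, apply part (a) to $\vdash_T\mathsf{ok}$ to obtain the obligations that concern $T$. ∎

## 4 Strong and Weak Choice

The experiments in [5] favour strong choice. We show that, on the formulas it can type, it loses no theorems and at most a polynomial in proof size.

**Theorem 2.** *Suppose a $\mathrm{DHOL}_{\varepsilon1}$ derivation of $\Gamma\vdash_T\varphi:o$ is given. Then $\Gamma\vdash_T\varphi$ is derivable in $\mathrm{DHOL}_{\varepsilon1}$ if and only if it is derivable in $\mathrm{DHOL}_{\varepsilon2}$. With the typing derivation as an additional input, proofs can be converted in polynomial time in both directions.*

*Proof.* A strong derivation becomes a weak one by deriving $W_2$ from $W_1$ at each use of the typing rule.

For the converse, use subscripts to distinguish the two translations. Theorem 1(a) gives HOL proofs of the strong obligations of $\Gamma\vdash_T\varphi:o$, and a proof of $⟦\Gamma\vdash\varphi⟧_2$ over $⟦T⟧_2$. From the former, construct $\Theta$ in the strong calculus as in Section 3.2.5. In $\Theta$, name

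$$\mathsf{ch}_2\,c\,P=\mathsf{some}\ v.\ \big(V_1(c,P)\wedge v=\mathsf{ch}_1\,c\,P\big)\vee\big(\neg V_1(c,P)\wedge v\in c\big).$$

This satisfies the weak form of (Ch). Define $\mathsf{eps}_2$ from it, and let the two translations share all other symbols. Then $\Theta$ proves

$$\mathsf{Ty}⟦A⟧_1\Rightarrow⟦A⟧_2=⟦A⟧_1,\qquad ⟦t⟧_1{\downarrow}\Rightarrow⟦t⟧_2=⟦t⟧_1.\tag{5}$$

We show this by induction on expressions. For $a\,\vec t$, (E1) and (3) show that all arguments are defined. For $\Pi$ and $\lambda$, (L1)–(L3) show that the domain is a code and that, on its elements, the body is a code or a defined value respectively. By (L1), only those elements matter. For the other operations, (L4) and (L5) give the same information about every argument on which the value depends. For choice, the strong guard includes $V_1$, so the weak guard holds and $\mathsf{ch}_2$ agrees with $\mathsf{ch}_1$.

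By (5) and the strong obligations of $T$, each axiom of $⟦T⟧_2$ for a declaration follows from its counterpart in $⟦T⟧_1$. For a base type, apply (5) along its telescope. We can therefore replay the proof of $⟦\Gamma\vdash\varphi⟧_2$ in $\Theta$. Using $⟦\Gamma\vdash\varphi:o⟧_1$, apply (5) along $\Gamma$ and to $\varphi$ to obtain $⟦\Gamma\vdash\varphi⟧_1$. The last step of Section 3.2.5 now gives a strong derivation of $\Gamma\vdash_T\varphi$. The proof of (5) uses one scheme per subexpression, so the conversion is polynomial. ∎

## 5 Conclusion

For DHOL with extensional choice and primitive structural rules, typing and provability both reduce exactly to provability in HOL, and derivations can be converted in polynomial time in both directions. Tables that record their domains make typing errors visible to HOL. Choice keeps reconstruction small, since it lets variables stand for the indices of inferred types.

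The translation uses higher HOL types than erasure does. We have not implemented it, and our bounds concern proof size and conversion time, not proof search. Its performance with existing provers remains to be measured.
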